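# Learning to Smooth without Observability: Dyadic Inference Machines and the Sharp Horizon Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Smoothing Machine of Sun et al. learns to infer the labels of a latent chain from past and future observations, but its risk bound contains the noise of the system and does not vanish with more data. We reduce smoothing over $T$ steps to $T$ regressions, each on a single observation, and bound the excess risk over the Bayes smoother without such a floor. The reduction allows general observation spaces and model mismatch. For chains of fixed rank $n$, including all chains with $n$ hidden states, it runs in polynomial time and needs no observability, mixing, singular value or Lipschitz assumption. Over a finite alphabet $\mathcal X$, it reaches excess risk $\gamma$ from $\tilde O(|\mathcal X|^nT^{2n+3}/\gamma^2)$ trajectories. The exponent of $T$ is optimal up to an additive constant: if learning parity with noise is hard, no polynomial-time learner has an exponent below $2n-7$.

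## 1 INTRODUCTION

A smoother estimates the label at each position of a time series from the whole sequence of observations. When labels and observations are coupled through states that are never seen, learning a smoother by maximum likelihood is a non-convex problem.

Sun et al. [2016a] avoid the likelihood with the Smoothing Machine (SMACH). It trains a forward filter, a backward filter and a combiner by supervised learning, building on inference machines for filtering [Langford et al., 2009, Sun et al., 2016b]. Their main result (their Theorem 5.4) bounds the excess risk from $2M$ trajectories by

$$\tilde O\Big(\sqrt{\ln(1/\delta)/M}\Big)+O\big(\bar{\mathcal R}+\hat\epsilon_m+\hat\epsilon_v+\delta_m+\delta_v\big).\tag{1}$$

Here $\bar{\mathcal R}$ is a Rademacher complexity, $\hat\epsilon_m,\hat\epsilon_v$ are the training errors of the filters, and $\delta_m,\delta_v$ are their Bayes errors. In a noisy system the last four terms stay bounded away from zero. Their comparator is the best combiner of exact messages, which they relate to the Bayes smoother by assuming observability in both directions.

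Guarantees that do vanish have required other conditions. Spectral methods depend on the smallest relevant singular value of a matrix relating past and future [Hsu et al., 2009, Hefny et al., 2015, Fanizza et al., 2023]. De Castro et al. [2017] estimate smoothing distributions under mixing. Golowich et al. [2022] need only observability, but their running time is quasi-polynomial, with the observability constant in the exponent. Kakade et al. [2023] use conditional queries. The assumption-free results of Sharan et al. [2018] and Han et al. [2024] concern prediction of the next observation. Exhaustive search over models needs no conditions, but takes time exponential in the size of the alphabet.

We introduce the *Dyadic Smoothing Machine* (DSM). Like forward training [Ross and Bagnell, 2010], it fits each step using the output of the steps already learned. It then combines the steps along a binary tree. Its main properties are: (1) The excess risk is linear in the root-mean-square regression error and in a forward observability constant, and contains no Bayes error (Theorem 5.2). (2) For chains of rank $n$, observability can be dropped, and the sample size grows as $T^{2n+3}$ (Theorem 5.4). (3) The leading term $2n$ of this exponent is optimal for polynomial-time learners under a standard hardness assumption (Theorem 6.1). (4) Learners that read only a short prefix of each trajectory cannot match it, since they need exponent $4n-O(1)$ (Proposition 6.2).

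## 2 PRELIMINARIES

Labels $a_t$ lie in a finite set $\mathcal A$, and observations $x_t$ lie in a measurable space $\mathcal X$. Write $y_t=(a_t,x_t)\in\mathcal Y$. Training trajectories have length $T'=T+k$, so that each $t\le T$ is followed by a window $f_{t+1}=y_{t+1:t+k}$. They are independent draws from an arbitrary law $\mathcal D$, under which $x_t$ has marginal $\mu_t$.

A smoother maps $x_{1:T}$ to decisions $\hat a_1,\dots,\hat a_T$. For a loss $\ell$ with values in $[0,1]$, its risk is
$$R=\frac1T\sum_{t=1}^T\mathbb E_{\mathcal D}\,\ell(\hat a_t,a_t).$$
We assume that an optimal decision for a given label distribution can be computed efficiently. Let $R^*$ be the least risk of any smoother. It is at most the risk of the comparator in Eq. 1.

We write $\|\cdot\|$ for the entrywise $\ell_1$ norm and $\|\cdot\|_2$ for the Euclidean norm. For a scalar, vector or matrix measure $X$, $|X|$ is its total variation with respect to $\|\cdot\|$. For a matrix measure, $X^t$ denotes $X(dy_t)\cdots X(dy_1)$.

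**Definition (Rank).** A process $P$ is a *chain of rank $n$* if there are $\alpha,\beta\in\mathbb R^n$ and an $n\times n$ matrix measure $A$ on $\mathcal Y$ such that $y_{1:t}$ has law $\alpha^\top A^t\beta$ for every $t$, and $\sup_t|A^t|<\infty$.

We do not require $n$ to be minimal. A time-invariant latent chain in which the pair (label, latent state) takes $n$ values has rank $n$. Take $A(dy)$ to be the transition matrix times the diagonal matrix of emission laws.

## 3 OBSERVABILITY AND PREDICTIVE STATES

### 3.1 OBSERVABILITY

Let $\phi:\mathcal Y^k\to\mathbb R^d$ satisfy $\|\phi\|\le1$ and have first coordinate $1/2$. For a law $P$ on trajectories, let $\mathcal U_t$ be the linear space of signed measures
$$u(\cdot)=\mathbb E_P\big[\sigma(y_{1:t})\,\mathbf 1\{y_{t+1:T'}\in\cdot\}\big],\qquad \sigma\text{ bounded and measurable}.$$
Put $\Phi u=\int\phi(f_{t+1})\,du$.

**Definition (Forward $\Lambda$-observability).** For $\Lambda\ge1$, $P$ is *$\Lambda$-observable through $\phi$* if $|u|\le\Lambda\|\Phi u\|$ for all $1\le t\le T$ and $u\in\mathcal U_t$.

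This quantifies the forward observability of Sun et al. [2016a]. For a finite-state chain, some finite $\Lambda$ exists whenever the map from beliefs to expected features is injective. We never use a backward condition.

To remove the forward condition as well, we will construct $\phi$ from features $\psi:\mathcal Y\to\mathbb R^p$ of one symbol, with $\|\psi\|\le1$. For $\kappa\ge1$, call $\psi$ *$\kappa$-sufficient* for a chain if $|\lambda|\le\kappa\|\int\psi\,d\lambda\|_2$ for every linear combination $\lambda$ of the entries of $A$. This asks that the features detect whatever differences the emission laws have. It allows different states to have equal or nearly equal emissions. For finite $\mathcal Y$, indicator features are $\sqrt{|\mathcal Y|}$-sufficient for every chain.

### 3.2 PREDICTIVE STATES

We measure errors in a predictive state by their effect on the entire future. For $z\in\mathbb R^d$, define the norm
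$$N_t(z)=\min_{u\in\mathcal U_t}\big\{|u|+\Lambda\|z-\Phi u\|\big\}.$$
Observability and $\|\Phi u\|\le|u|$ give
$$\|z\|\le N_t(z)\le\Lambda\|z\|,\qquad N_t(\Phi u)=|u|.\tag{2}$$
The algorithm does not know $N_t$.

The algorithm builds discrete *summaries* $S_t\in[r]$, each a function of $y_{1:t}$, starting from $S_0=1$. The *predictive state of an interval* $I=(s,t]$ is the $\mathbb R^d$-valued measure on $[r]\times\mathcal Y^I$ given by
$$J_I(i,dy)=\mathbb E_P\big[\mathbf 1\{S_s=i,\ y_I\in dy\}\,\phi(f_{t+1})\big].\tag{3}$$
It satisfies $|J_I|\le1$. For $I=(0,T]$, the first coordinate of $J_I(1,\cdot)$ is half the law of $y_{1:T}$.

## 4 ALGORITHM

DSM estimates $J_I$ for every interval of a balanced binary tree over $(0,T]$. It has a precision parameter $\eta$, the reciprocal of a positive integer. Set
$$r=(12d+1)^d,\qquad q=|\mathcal A|\,rd.$$

### 4.1 GROUPING MESSAGES

The summaries come from the following lemma. It is a finite form of the uniform approximation property of $L_1$ [Pełczyński and Rosenthal, 1975].

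**Lemma 4.1.** *Any vectors $z_1,\dots,z_K\in\mathbb R^d$ can be divided into $r$ possibly empty groups, with group sums $G_1,\dots,G_r$, so that there are coefficients satisfying*
$$z_l=\sum_{j=1}^r c_{lj}G_j\quad\text{for every }l,\qquad\sum_{l=1}^K|c_{lj}|\le\tfrac32\quad\text{for every }j.$$
*Zero vectors receive zero coefficients. The groups and coefficients can be found by solving polynomially many linear programs.*

The number of groups depends only on $d$, yet the reconstruction is exact. It therefore loses nothing in the unknown norm $N_t$.

### 4.2 DYADIC SMOOTHING MACHINES

Each time $t$ will have a base probability measure $\nu_t$ on $\mathcal X$. Let $\nu_I$ be the product of these over $I$, times counting measure on the discrete coordinates. A *message* for $I$ is a function
$$Z_I(y)=\rho_I(y)\,Z_I^{h_I(y)}\in\mathbb R^{d\times r},\qquad y\in\mathcal Y^I.$$
Here $(Z_I^h)_h$ is a finite *table* of matrices, $\rho_I\ge0$, and $\int_{h_I=h}\rho_I\,d\nu_I=1$ whenever $Z_I^h\ne0$. Column $i$ of the measure $Z_I\nu_I$ estimates $J_I(i,\cdot)$.

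**Leaves.** At time $t$, regress the target
$$\chi_t=\big(\mathbf 1\{a_t=a\}\,\phi(f_{t+1})\,e_{S_{t-1}}^\top\big)_{a\in\mathcal A}\in\mathbb R^q$$
on $x_t$, using any regression method and a fresh batch of $\lfloor M/T\rfloor$ trajectories. Call the result $\hat g_t$. Take its Euclidean projection onto the unit $\ell_1$ ball, and round the entries toward zero to multiples of $\eta/q$. The resulting map $\tilde g_t$ takes at most $(3q/\eta)^q$ values.

Next, count the frequencies of these values on unlabelled draws of $x_t$. Let $\nu_t$ give each level set of $\tilde g_t$ its observed frequency, and be proportional to $\mu_t$ within the level set. Only the frequencies enter the computation. The leaf message at $(a,x)$ is block $a$ of $\tilde g_t(x)$, or zero if that value was never observed. Its table entries are the blocks multiplied by their frequencies.

**Algorithm 1** LEARN$(s,t)$, called when $S_s$ has been defined

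1. If $t=s+1$, return the leaf message. Otherwise set $m=\lfloor(s+t)/2\rfloor$.
2. Set $Z_1\leftarrow$ LEARN$(s,m)$.
3. Apply Lemma 4.1 to the columns of all table entries $Z_1^h$. Let $C^h\in\mathbb R^{r\times r}$ have as its columns the coefficient vectors of the columns of $Z_1^h$.
4. Define $S_m$ to be the group of column $S_s$ of $Z_1^h$, where $h=h_1(y_{s+1:m})$.
5. Set $Z_2\leftarrow$ LEARN$(m,t)$.
6. Form $W(y,y')=\rho_1(y)\rho_2(y')\,Z_2^{h_2(y')}C^{h_1(y)}$.
7. Round $W$ as described below and return the result.

**Rounding.** Fix a rational $\eta$-net of the unit sphere of $\mathbb R^{d\times r}$. For each pair $(h,h')$, move the direction of $Z_2^{h'}C^h$ to a nearest net point. Round its norm down to a multiple of $\eta/(\text{number of pairs})$. Pairs with the same net point are summed into one table entry, and $\rho_I$ is $\rho_1\rho_2$ times the pair's share of that sum. Adding the errors over all pairs gives
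$$|Z_I\nu_I-W\nu_I|\le\eta\,(|W\nu_I|+1).\tag{4}$$

**Prediction.** Run LEARN$(0,T)$ and set $\hat p(y)=2\max\{Z_{(0,T]}(y)_{11},0\}$. Given $x_{1:T}$, choose $\hat a_t$ to minimize $\sum_{a_{1:T}}\hat p(y)\,\ell(\hat a_t,a_t)$. For fixed observations, $\hat p$ is a product of local factors on a tree whose variables are the labels and table indices. One upward and one downward sum-product pass therefore compute all the required marginals.

### 4.3 DISCUSSION

For fixed $d$ and $|\mathcal A|$, every table has $\mathrm{poly}(1/\eta)$ entries of $O(\log(T/\eta))$ bits, apart from the leaf frequencies. Outside the regressions, DSM thus runs in time polynomial in $T$, $1/\eta$ and the number of samples. The degree of the polynomial is large, and we make no claim of practical efficiency.

Earlier mistakes cannot make a later regression unrealizable. Suppose $x_t$ is emitted by a finite state $b_t$. Then $\chi_t$ is independent of $x_t$ given $b_t$. Hence $\mathbb E[\chi_t\mid x_t]$ is a linear function of the posterior $P(b_t\mid x_t)$, whatever summary $S_{t-1}$ has been learned.

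## 5 THEORETICAL ANALYSIS

All proofs are in the Appendix. Let $P$ be $\Lambda$-observable, and let $e_I$ be the total variation of $Z_I\nu_I-J_I$ in the norm $N_t$, where $I=(s,t]$. The central fact is that a merge amplifies errors by an absolute constant, independent of $\Lambda$ and $d$.

**Lemma 5.1.** *If $I=(s,t]$ has children $I_1$ and $I_2$, then the total variation of $W\nu_I-J_I$ in the norm $N_t$ is at most $\frac52e_{I_1}+\frac32e_{I_2}$.*

Let $g_t(x)=\mathbb E_{\mathcal D}[\chi_t\mid x_t=x]$ and
$$\epsilon=\max_t\mathbb E_{\mu_t}\|\hat g_t-g_t\|_2^2.$$
This is the largest *excess* squared loss of the regressions, so it contains no noise term.

**Theorem 5.2.** *Let $\mathcal D$ be arbitrary, and suppose $|\nu_t-\mu_t|\le\eta$ for all $t$. For every law $P$ that is $\Lambda$-observable through $\phi$, DSM satisfies*
$$R\le R^*+9\,T^2\Lambda\,\big(\sqrt{q\epsilon}+|\mathcal D-P|+3\eta\big).$$

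Here $P$ need not be time-invariant. By the usual $\ell_1$ bound for empirical distributions, the condition on $\nu_t$ holds with probability $1-\delta$ given $O\big(((3q/\eta)^q+\ln(T/\delta))/\eta^2\big)$ fresh unlabelled draws per leaf. If $\mathcal X$ is finite, $O((|\mathcal X|+\ln(T/\delta))/\eta^2)$ draws suffice. They may then be taken from the training data, since they estimate $\mu_t$ itself.

The next lemma supplies observability for every chain of finite rank.

**Lemma 5.3.** *Let $n\ge2$, $k=n^2\le T$ and $d=32n^2+1$. From $\psi$ one can construct a random feature map $\phi:\mathcal Y^k\to\mathbb R^d$ with the following property. Each chain of rank $n$ for which $\psi$ is $\kappa$-sufficient is, with probability at least $3/4$, $\Lambda$-observable through $\phi$ with*
$$\Lambda=480\,n^3\,(12\kappa n^5T)^{n-1}.$$

For the finite sample result, run DSM with $\lceil\ln(4/\delta)\rceil$ independent draws of $\phi$. Keep the run with the least risk on $M$ further trajectories. Use least squares over a finite class $\mathcal G$ of maps $\mathcal X\to[-1,1]^q$. Let $\epsilon_{\rm app}$ bound the approximation error $\min_{g\in\mathcal G}\mathbb E\|g-g_t\|_2^2$ in all the regressions posed. Take $\eta$ of order $\sqrt{T\ln(T|\mathcal G|/\delta)/M}$, with unlabelled draws as above.

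**Theorem 5.4.** *Let $n\ge2$ and $M\ge T\ge n^2$. Let $\mathcal D$ be arbitrary, and let $P$ be any chain of rank $n$ for which $\psi$ is $\kappa$-sufficient. Given $2M$ labelled trajectories, with probability at least $1-\delta$,*
$$R\le R^*+C\kappa^{n-1}T^{n+1}\left(\sqrt{\frac{T\ln(T|\mathcal G|/\delta)}{M}}+\sqrt{\epsilon_{\rm app}}+|\mathcal D-P|\right),$$
*where $C$ depends only on $n$ and $|\mathcal A|$.*

*In particular, fix $n$ and $\mathcal A$. If $\mathcal X$ is finite and $\mathcal D$ is any chain of rank $n$, then*
$$\tilde O\big(|\mathcal X|^n\,T^{2n+3}/\gamma^2\big)$$
*trajectories give $R\le R^*+\gamma$ in polynomial time, with no additional unlabelled data.*

Unlike Eq. 1, this bound tends to zero for a well-specified model, however noisy the system is. It grows with $T$, which Section 6 shows to be necessary for efficient learners. For small samples or large mismatch, Eq. 1 can be the better bound. Adding SMACH to the candidates in the final selection gives the smaller of the two risks, up to $O(\sqrt{\ln(2/\delta)/M})$.

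## 6 LOWER BOUNDS

We use binary labels and the loss $\ell(\hat a,a)=(\hat a-a)^2$ for $\hat a\in[0,1]$. The *learning parity with noise* (LPN) assumption concerns samples $(v,\langle s,v\rangle+e)$ over $\mathbb F_2$. The secret $s\in\mathbb F_2^N$ and each $v$ are uniform, and $e$ is Bernoulli$(1/4)$. The assumption is that no $\mathrm{poly}(N)$-time algorithm distinguishes such samples from uniform pairs with constant advantage.

**Theorem 6.1.** *Assume LPN. For each $n\ge5$ there is $\gamma_n>0$ such that the following holds for all $c,\zeta>0$. No learner with training and prediction time polynomial in $T$ and $|\mathcal X|$ has expected excess risk at most $\gamma_n$ on every chain of rank $n$ from*
$$|\mathcal X|^c\,T^{2n-7-\zeta}$$
*labelled trajectories. This remains true with free access to unlabelled trajectories.*

Noisy parities were embedded in sequence models by Kearns et al. [1994] and Mossel and Roch [2005], using many states or time-varying transitions. Our chain is time-invariant and has fixed rank. A hidden clock makes short parities rare.

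The next bound is unconditional. For $n>8$, it shows that the exponent of Theorem 5.4 cannot be reached by estimating a model from short initial segments and extrapolating.

**Proposition 6.2.** *Let $n\ge4$ and $T\ge4$. Any learner that sees only the first $h$ steps of at most $(T/h)^{4n-13}$ trajectories has expected excess risk at least $\gamma'_n>0$ on some chain of rank $n$ with $|\mathcal X|=2$.*

## 7 CONCLUSION

Smoothing in a chain of fixed rank reduces to regression without a noise floor and without observability. Under LPN, the best horizon exponent of a polynomial-time learner lies between $2n-7$ and $2n+3$. This statement is in terms of rank. Our hard instances have $O(n)$ hidden states, so the leading constant in terms of the number of states remains open. It also remains open whether the same sample size is possible with a practical running time, or without unlabelled data when $\mathcal X$ is infinite.

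## APPENDIX

### A PROOF OF LEMMA 4.1

Put the zero vectors in group 1 with zero coefficients. On the span of the others, let $\|\cdot\|_*$ be the norm with unit ball $\{\sum_l\sigma_lz_l:|\sigma_l|\le1\}$. Its dual norm is $\theta\mapsto\sum_l|\theta(z_l)|$.

By Auerbach's lemma, there is a basis of unit vectors whose coordinate functionals $\theta_i$ also have norm one. Hence $\|z\|_*\le\sum_i|\theta_i(z)|$, and
$$\sum_l\|z_l\|_*\le d.$$

Choose a maximal $1/(6d)$-separated subset of the directions $z_l/\|z_l\|_*$. By comparing volumes, it has at most $(12d+1)^d$ elements. Group each vector with a nearest chosen direction. Directions in one group are then within $1/(3d)$ of each other.

Let $w_j$ be the sum of the norms in group $j$. The vector $G_j/w_j$ is a convex combination of the directions in that group. For $l$ in group $j$, put
$$R_l=z_l-\frac{\|z_l\|_*}{w_j}G_j.$$
Then $\|R_l\|_*\le\|z_l\|_*/(3d)$, so $\sum_l\|R_l\|_*\le1/3$.

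Every $v$ in the unit ball can be written as
$$v=\sum_l\sigma_lz_l=\sum_j\lambda_jG_j+\sum_l\sigma_lR_l,$$
where $|\lambda_j|\le1$ and the last sum has norm at most $1/3$. Iterating on the remainder shows that every $v$ in the span equals $\sum_j\lambda_j(v)G_j$ with $\max_j|\lambda_j(v)|\le\frac32\|v\|_*$.

Set $c_{lj}=\lambda_j(R_l)$, and add $\|z_l\|_*/w_j$ when $l$ is in group $j$. These coefficients reconstruct $z_l$, and
$$\sum_l|c_{lj}|\le1+\tfrac32\cdot\tfrac13=\tfrac32.$$
Evaluating $\|\cdot\|_*$ and minimizing $\max_j|\lambda_j(v)|$ are linear programs. ∎

### B PROOFS OF LEMMA 5.1 AND THEOREM 5.2

**Proof of Lemma 5.1.** Let $I_1=(s,m]$ and $I_2=(m,t]$. For $\omega=(i,y)\in[r]\times\mathcal Y^{I_1}$, let $z(\omega)$ be column $i$ of $Z_1(y)$. Let $c(\omega)$ be column $i$ of $\rho_1(y)C^{h_1(y)}$, and let $\pi(\omega)$ be the corresponding group. Write $\nu=\nu_{I_1}$. Lemma 4.1 and the normalization of $\rho_1$ give
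$$z=\sum_jc_jG_j,\qquad G_j=\int_{\pi=j}z\,d\nu,\qquad\int|c_j|\,d\nu\le\tfrac32.\tag{5}$$

*The right child.* The measure $W\nu_I$ equals $\sum_j(c_j\nu)\otimes(Z_2e_j\,\nu_{I_2})$. By Eq. 5, its distance in $N_t$-variation from
$$H=\sum_j(c_j\nu)\otimes J_{I_2}(j,\cdot)$$
is at most $\frac32e_{I_2}$. It remains to compare $H$ with $J_I$.

*Propagation through $I_2$.* For $u\in\mathcal U_m$ and measurable $E\subseteq\mathcal Y^{I_2}$, the measure $u(E\times\cdot)$ lies in $\mathcal U_t$. Define
$$(\Psi u)(E)=\Phi\big(u(E\times\cdot)\big).$$
By Eq. 2, $N_t((\Psi u)(E))=|u(E\times\cdot)|$. Summing over a partition shows that the $N_t$-variation of $\Psi u$ is at most $|u|=N_m(\Phi u)$.

Define a measure with values in the finite-dimensional space $\mathcal U_m$ by
$$U(F)=P\big((S_s,y_{I_1})\in F,\ y_{m+1:T'}\in\cdot\big),$$
and put $u_j=U(\{\pi=j\})$. Since $S_m=\pi(S_s,y_{I_1})$, Eq. 3 gives
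$$J_{I_1}=\Phi U,\qquad J_I=\Psi U,\qquad J_{I_2}(j,\cdot)=\Psi u_j.$$
Thus $H-J_I=\Psi(\sum_jc_ju_j\,\nu-U)$. Its $N_t$-variation is at most the $N_m$-variation of
$$\sum_jc_j\,\Phi u_j\,\nu-J_{I_1}=\sum_jc_j\,(\Phi u_j-G_j)\,\nu+(z\nu-J_{I_1}).$$

*The left child.* The last term has variation $e_{I_1}$. Also $\Phi u_j-G_j=(J_{I_1}-z\nu)(\{\pi=j\})$. These sets are disjoint, so $\sum_jN_m(\Phi u_j-G_j)\le e_{I_1}$. By Eq. 5, the sum over $j$ has variation at most $\frac32e_{I_1}$. Adding the three contributions proves the lemma. ∎

**Proof of Theorem 5.2.** Put $\Delta=|\mathcal D-P|$. At a leaf, compare in turn
$$\tilde g_t\nu_t,\qquad\tilde g_t\mu_t,\qquad g_t\mu_t,\qquad J_{(t-1,t]}.$$
The first difference has variation at most $\eta$, because $\|\tilde g_t\|\le1$. The second is at most $\eta+\sqrt{q\epsilon}$. This follows from Cauchy–Schwarz, since $g_t$ lies in the unit ball and projection cannot increase the Euclidean distance to it. The third is at most $\Delta$, because $\|\chi_t\|\le1$. By Eq. 2, every leaf has error at most
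$$E_0=\Lambda(\sqrt{q\epsilon}+\Delta+2\eta).$$

We may assume $4T^2(E_0+\Lambda\eta)\le1$, since otherwise the claimed bound exceeds one. Set $E_h=4^h(E_0+\Lambda\eta)-\Lambda\eta$. We show by induction that nodes of height $h\le\lceil\log_2T\rceil$ have error at most $E_h$.

By Lemma 5.1, the error before rounding is at most $4E_{h-1}\le1$. Hence $|W\nu_I|\le2$. By Eqs. 2 and 4, rounding adds at most $3\Lambda\eta$. Since $4E_{h-1}+3\Lambda\eta=E_h$, the induction closes.

The root error is therefore at most $4T^2(E_0+\Lambda\eta)$. Taking a positive part cannot increase the distance to a positive measure. So, as measures on $\mathcal Y^T$,
$$|\hat p\,\nu_{(0,T]}-\mathcal D|\le8T^2(E_0+\Lambda\eta)+\Delta\le9T^2(E_0+\Lambda\eta).\tag{6}$$

Let $a_t^*$ be the decision of any other smoother. The function $\ell(\hat a_t,a_t)-\ell(a_t^*,a_t)$ takes values in $[-1,1]$. By the choice of $\hat a_t$, its integral against $\hat p\,\nu_{(0,T]}$ is nonpositive. Its expectation under $\mathcal D$ is thus at most the right side of Eq. 6. Average over $t$. ∎

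### C PROOFS OF LEMMA 5.3 AND THEOREM 5.4

We first bound the transient growth of a matrix measure. The corresponding bound for products from a compact set of matrices was conjectured by Epperlein and Wirth [2023, Conjecture L3]; see Colbrook and Stepaniants [2026, Theorem 2.1] for its resolution. We need a total variation version, which we prove directly.

**Lemma C.1.** *Let $B$ be an operator-valued measure on a Euclidean space of dimension at most $n$. Suppose $\sup_t|B^t|<\infty$, and $|B|\le L$ in every orthonormal basis, where $L\ge1$. For each integer $H\ge1$ there is an orthonormal basis in which*
$$|B^t|\le15n^2(6n^2LH)^{n-1}\qquad(0\le t\le H).$$

*Proof.* We use the following fact twice. If $|X^t|\le K$ for $0\le t\le H$ and $|Y|\le1/(KH)$, then expanding the product gives
$$|(X+Y)^t|\le K(1+K|Y|)^t\le eK\qquad(t\le H).\tag{7}$$

Define the norm $V(z)=\sum_{t\ge0}2^{-t/H}\int\|B^tz\|_2$, where the integral denotes total variation. Then $\int V(B^tz)\le2V(z)$ for $t\le H$. By John's theorem, in some orthonormal basis there is $D=\mathrm{diag}(s_i)$, with $s_1\ge s_2\ge\dots>0$, such that
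$$\|Dz\|_2\le V(z)\le\sqrt n\,\|Dz\|_2.$$
Put $X=DBD^{-1}$. Each column of $X^t$ has Euclidean variation at most $2\sqrt n$, so $|X^t|\le2n^2$ for $t\le H$.

Let $G=6n^2LH$. Split the indices into consecutive blocks, cutting wherever $s_i/s_{i+1}>G$. Let $Y$ be the part of $X$ strictly below the diagonal blocks, and put $Z=X-Y$. Since $X_{ij}=(s_i/s_j)B_{ij}$, we have $|Y|\le L/G$. Eq. 7 gives $|Z^t|\le2en^2$.

Now choose $D'=\mathrm{diag}(s'_i)$ with $s'_i/s'_{i+1}=\min\{G,s_i/s_{i+1}\}$, and put $Q=D'D^{-1}$. The diagonal of $Q$ is nondecreasing and constant on blocks. Since $Z^t$ is block upper triangular, $|QZ^tQ^{-1}|\le|Z^t|$.

The nonzero entries of $QYQ^{-1}$ are $(s'_i/s'_j)B_{ij}$ with $s'_i/s'_j\le1/G$. Hence $|QYQ^{-1}|\le L/G\le1/(2en^2H)$. A second use of Eq. 7 gives $|D'B^tD'^{-1}|\le2e^2n^2\le15n^2$. Undoing the conjugation costs a factor of at most $G^{n-1}$. ∎

**Proof of Lemma 5.3.** On a window $y_{1:k}$, define
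$$\phi^0=\bigoplus_{j=0}^{k-1}n^{-j}\,\psi(y_1)\otimes\cdots\otimes\psi(y_j),$$
so that $\|\phi^0\|\le2$. Put $A_i=\int\psi_i\,dA$, and $A_w=A_{w_j}\cdots A_{w_1}$ for a word $w\in[p]^j$. Let $O$ be the matrix with rows $n^{-j}\alpha^\top A_w$, for $w\in[p]^j$ and $j<k$.

Each $u\in\mathcal U_t$ has the form $\alpha^\top A^{T'-t}b$, with $b=\int\sigma\,dA^t\,\beta$. The representations of the shorter marginals of $P$ give $\int\phi^0\,du=Ob$.

*One step.* Consider the map $\mathcal L(X)=\sum_iA_i^\top XA_i$ on the space of $n\times n$ matrices, which has dimension $k$. Its powers are bounded, because $\sum_{w\in[p]^t}\|A_w\|\le|A^t|$. So its eigenvalues lie in the closed unit disc. By the Cayley–Hamilton theorem,
$$\mathcal L^k=\sum_{j<k}\lambda_j\mathcal L^j,\qquad|\lambda_j|\le\binom kj\le k^{k-j}.$$

The matrices $\Sigma_j=\mathcal L^j(\alpha\alpha^\top)$ are positive semidefinite, and $O^\top O=\sum_{j<k}k^{-j}\Sigma_j$. It follows that $k^{-k}\Sigma_k\preceq O^\top O$, and then $\mathcal L(O^\top O)\preceq2k\,O^\top O$. That is,
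$$\sum_i\|OA_ib\|_2^2\le2n^2\|Ob\|_2^2\qquad\text{for all }b.\tag{8}$$

If $Ob=0$, then Eq. 8 and sufficiency show that the measure $OA(\cdot)b$ vanishes. So $BO=OA$ defines a measure $B$ of operators on the range of $O$. Its powers are bounded, and its entries are linear combinations of those of $A$.

Put $B_i=\int\psi_i\,dB$. In any orthonormal basis, sufficiency, Cauchy–Schwarz and Eq. 8 give
$$|B|\le\kappa n\Big(\sum_i\|B_i\|_F^2\Big)^{1/2}\le\kappa n\sqrt{2n^3}\le\kappa n^3.$$

*Many steps.* The first row of $O$ is $\alpha^\top$, so $u$ is the first coordinate of $B^{T'-t}Ob$. Lemma C.1 with $H=2T$ gives
$$|u|\le15n^2(12\kappa n^5T)^{n-1}\|Ob\|_2.\tag{9}$$

*Reducing the dimension.* Let $\Gamma$ have $d_0=32n^2$ rows of independent random signs, and set
$$\phi=\big(1/2,\ \Gamma\phi^0/(4d_0)\big).$$
Then $\|\phi\|\le1$. Let the columns of $V$ be an orthonormal basis of the range of $O$. Each entry of $V^\top\Gamma^\top\Gamma V/d_0-I$ has mean zero and variance at most $2/d_0$. The expected squared Frobenius norm of this matrix is therefore at most $1/16$.

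By Markov's inequality, its norm is at most $1/2$ with probability at least $3/4$. On that event, for all $t$ and all $u\in\mathcal U_t$,
$$\|\Phi u\|\ge\frac{\|\Gamma Ob\|_2}{4d_0}\ge\frac{\|Ob\|_2}{32n}.$$
Combine this with Eq. 9. ∎

**Proof of Theorem 5.4.** We may assume the bound is at most one. Given $\phi$ and the data used at earlier leaves, $S_{t-1}$ is a fixed function and batch $t$ is an independent sample. When the frequencies come from the training data, we take them from batch $t$, which preserves this independence.

The excess squared loss of any $g\in\mathcal G$ over $g_t$ is bounded by $O(q)$, and its variance is at most $O(q)$ times its mean. Bernstein's inequality and a union bound over hypotheses, leaves and runs give, with probability $1-\delta/4$,
$$\epsilon\le3\epsilon_{\rm app}+O\big(qT\ln(T|\mathcal G|/\delta)/M\big).$$

Three further events each have probability at least $1-\delta/4$:

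- All frequencies are accurate enough for Theorem 5.2.
- Some run has the observability constant of Lemma 5.3.
- The final selection loses $O(\sqrt{\ln(2/\delta)/M})$, by Hoeffding's inequality.

On the intersection of the four events, Theorem 5.2 gives the stated bound.

For finite $\mathcal X$, take $P=\mathcal D$ and indicator features, so $\kappa^2=|\mathcal A||\mathcal X|$. Let $\mathcal G$ contain all maps whose entries are multiples of $1/M$ in $[-1,1]$. Then $\epsilon_{\rm app}\le q/M^2$ and $\ln|\mathcal G|=q|\mathcal X|\ln(2M+1)$. Least squares amounts to rounding empirical conditional means. Since $\ln|\mathcal G|\ge|\mathcal X|$, each batch is large enough to supply its own frequencies when the constant in $\eta$ is large. Solving for $M$ gives the sample size. ∎

### D PROOFS OF THE LOWER BOUNDS

**A family of chains.** Let $\mathcal X=\{0,1,\dots,N,\bot\}$ and $\lambda=1-1/T$. Fix $s\in\{0,1\}^N$, and put $s_0=0$. Let $j=n-3$, and let
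$$g(\tau)=\sum_{i=1}^jc_i\lambda_i^\tau,\qquad\lambda_i\in[0,1],$$
take values in $[0,1/2]$ for integers $\tau\ge0$.

Draw $\tau\ge0$ with probability $\lambda^\tau/T$. For $t\le\tau$, the label is 0 and $x_t$ is uniform on $\{0,\dots,N\}$. For $t>\tau$, we have $x_t=\bot$ and $a_t=w$, where $w$ is a single bit with
$$\mathbb E\big[(-1)^w\mid\tau,x_{1:\tau}\big]=g(\tau)\,(-1)^{s_{x_1}+\dots+s_{x_\tau}}.$$

This chain has rank $n$. Use coordinates $u_0,\dots,u_j,w_0,w_1$, with every $u_i$ initially 1 and both $w_a$ initially 0. The output is $u_0+w_0+w_1$. The symbols act as follows, and coordinates not mentioned are sent to zero.

- The symbol $(0,x)$ with $x\ne\bot$ multiplies $u_0$ by $\frac{\lambda}{N+1}$. It multiplies $u_i$, for $i\ge1$, by $\frac{\lambda\lambda_i(-1)^{s_x}}{N+1}$.
- The symbol $(a,\bot)$ replaces $w_a$ by $w_a+\frac1{2T}\big(u_0+(-1)^a\sum_{i\ge1}c_iu_i\big)$.
- All other symbols act as zero.

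These maps reproduce the law above. Each column of $A^t$ has variation at most $2+\max_i|c_i|$, so the powers are bounded.

We will use the event $T/4\le\tau\le T/2$. For $T\ge4$ its probability is at least an absolute constant. On it, at least half of the labels equal $w$, and $1-\lambda^\tau\ge1-e^{-1/4}$.

**Proof of Theorem 6.1.** Take $g(\tau)=\frac12(1-\lambda^\tau)^{j-1}$, which expands into $j$ exponentials. The quantity $2g(\tau)$ is the probability that $j-1$ independent geometric clocks have all rung by time $\tau$. The process is therefore also an ordinary latent chain with $O(n)$ states. Before stopping, these record the number of clocks that have rung, the running parity and its last increment.

Set $T=N^K$ for a large constant $K$, and $\tau_0=N(N+1)$. We simulate a trajectory from one LPN sample $(v,w')$, without knowing $s$. First draw $\tau$. If $\tau<\tau_0$, or if $\tau$ is at least the trajectory length, draw uniform letters and a fair bit $w$.

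Otherwise, draw uniform letters conditioned on the following event: for each $i\ge1$, the number of occurrences of letter $i$ has parity $v_i$. This takes polynomial time by dynamic programming, because the probability of completing a given parity vector in a given number of steps depends only on its Hamming weight. Set $w=w'$ with probability $2g(\tau)$, and let $w$ be a fair bit otherwise. Unlabelled trajectories need no LPN samples.

The simulation has two sources of error.

First, for $\tau\ge\tau_0$ the true parity vector is not exactly uniform. Its nontrivial Fourier coefficients have magnitude at most $(1-\frac2{N+1})^\tau\le e^{-2N}$. Its total variation distance from uniform is thus at most $2^{N/2}e^{-2N}\le2^{-N}$, which is negligible over polynomially many trajectories.

Second, $w$ has been made fair when $\tau<\tau_0$. Since $1-\lambda^\tau\le\tau/T$, the Kullback–Leibler divergence of a true trajectory from one modified in this way is at most
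$$P(\tau<\tau_0)\max_{\tau<\tau_0}g(\tau)^2\le(\tau_0/T)^{2j-1}=(\tau_0/T)^{2n-7}.$$
Over the training set and one test trajectory, the total divergence is at most
$$(N+2)^c\,\tau_0^{2n-7}\,N^{-K\zeta}+(\tau_0/T)^{2n-7}.$$
This tends to zero when $K$ is large enough. By Pinsker's inequality, the whole simulation has error $o(1)$.

Let $R_0=\mathbb E[(T-\tau)_+]/(4T)$. The Bayes risk of the true chain is
$$R_0-\mathbb E\big[g(\tau)^2(T-\tau)_+\big]/(4T).$$
By the event $T/4\le\tau\le T/2$, this is at most $R_0-2\gamma_n$ for some $\gamma_n>0$ depending only on $n$.

Train the supposed learner on simulated data. Then accept with probability equal to its average loss on a fresh simulated trajectory. With LPN samples, the acceptance probability is at most $R_0-\gamma_n+o(1)$. With uniform pairs, the test bit $w$ is fair and independent of everything the learner sees, so the probability is at least $R_0$. This polynomial-time distinguisher contradicts LPN. ∎

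**Proof of Proposition 6.2.** Take $N=0$, and define
$$g_+(\tau)=2^{1-2j}\sum_{i\text{ even}}\binom{2j-1}{i}\lambda^{i\tau},\qquad g_-(\tau)=2^{1-2j}\sum_{i\text{ odd}}\binom{2j-1}{i}\lambda^{i\tau}.$$
Each has $j$ terms and takes values in $[0,1/2]$. Their difference is $2^{1-2j}(1-\lambda^\tau)^{2j-1}$.

The laws of the first $h$ steps differ only through $w$, and only when $\tau<h$. The two Bernoulli parameters lie in $[1/4,1/2]$. So the divergence per trajectory is at most
$$\frac hT\cdot\frac43\max_{\tau<h}\big(g_+(\tau)-g_-(\tau)\big)^2\le\frac13\Big(\frac hT\Big)^{4j-1}.$$
Since $4j-1=4n-13$, the two training laws have divergence at most $1/3$. By Pinsker's inequality, they can be coupled to agree with probability at least $1/2$.

The observations have the same law under both chains. When $T/4\le\tau\le T/2$, the two Bayes forecasts differ at half or more of the positions, by at least a positive constant depending only on $n$. Excess risk is the mean squared distance to the Bayes forecast. The two excess risks of any fixed smoother therefore sum to at least a constant $4\gamma'_n>0$. By the coupling, one of the learner's two expected excess risks is at least $\gamma'_n$. ∎
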